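# THE WEAKEST HEREDITARY CONSTRAINT QUALIFICATION IN CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION, NOTATION

Kuhn and Tucker [9] identified the solutions of a suitably qualified concave program with the saddle points of its Lagrangian. Slater [18] and Uzawa [21] dispensed with derivatives, and Hurwicz [6] admitted cones in linear spaces. Karlin [8] put the qualification in dual form: every non-zero non-negative combination of the constraint functions should be positive somewhere. Moore [14, Theorem 3] obtained a non-degenerate saddle point for a vector objective which need be concave only on the given convex set $X$. His constraint consists of an affine block of full rank, with values in an arbitrary convex cone, and a concave block with a Slater point.

Later work has followed two paths. The first weakens the interiority hypothesis. It includes Rockafellar's mixed condition [17, Theorem 28.2], the partial polyhedral Slater condition of Lourenço, Muramatsu and Tsuchiya [11], and the infinite-dimensional conditions of Robinson [16], Attouch and Brezis [1], and Jeyakumar and Wolkowicz [7]. The second characterizes the existence of multipliers for one fixed constraint by a closedness property or a normal cone formula [4], [5], [19].

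Criteria of the second kind are exact, but must be established afresh when the constraint changes. The conditions of Slater, Moore and Robinson, and the partial polyhedral condition, remain true when new variables are introduced. They can therefore be verified on a subproblem. We call such qualifications *hereditary*, and ask how weak a hereditary qualification can be.

Throughout, $X$ has non-empty relative interior. In finite dimensions we assume no closedness or continuity. Otherwise the spaces are Banach spaces, the constraint cone is closed, and the functions are continuous on the relative interior of $X$. The paper has two aims:

1.) In Section II we determine the weakest hereditary qualification for feasible constraints (Theorem 1). It asks for a feasible point in the relative interior of $X$, for Karlin's condition outside an explicit set of exempt functionals, and for a finite codimension condition which is vacuous in finite dimensions. For constraints with values in $E_p$ it can always be certified by $p$ values of the constraint function. For $p\ge3$, fewer do not suffice in general (Theorem 2).

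2.) In Section III we compare it with earlier conditions. For closed cones in Euclidean spaces, the partial polyhedral condition, in intersection form, is exactly what a single value must satisfy to guarantee *bounded* multipliers (Theorem 3). Our condition is strictly weaker. The Appendix recovers Moore's theorem and determines when its rank hypothesis can be dropped.

The sufficiency proof performs one step of the facial reduction of Borwein and Wolkowicz [3], and then restores the multiplier by a closedness argument of the kind developed by Pataki [15]. Finite codimension is a familiar hypothesis in control theory [10], and Lemma 4 builds on Mirkil [13]. To our knowledge, the characterization in Theorem 1, the count in Theorem 2 and the converse in Theorem 3 are new. We do not claim that our condition is necessary for a single fixed constraint, and it is not.¹

Let $E_n$ be Euclidean $n$-space, $Z$ a real Banach space, and $Z'$ its dual, with pairing $w\cdot z$. Cones contain the origin. For $C\subseteq Z$ and $w\in Z'$ we write

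$$C^*=\{w\in Z'\mid w\cdot z\ge0\text{ for all }z\in C\},\qquad w^\perp=\{z\mid w\cdot z=0\}.$$

A cone is *polyhedral* if it is the intersection of finitely many closed half-spaces. The interior of $X$ relative to its closed affine hull is $\operatorname{ri}X$, and $A'$ is the adjoint of $A$. We fix two convex cones $K\subseteq Y\subseteq Z$.

**DEFINITION 1:** A CONSTRAINT is a pair $\langle g,X\rangle$, where $X$ is a convex subset of a Banach space $U$, $\operatorname{ri}X\ne\emptyset$, and $g:X\to Z$ satisfies

$$g(\lambda x+(1-\lambda)x')-\lambda g(x)-(1-\lambda)g(x')\in K\qquad(x,x'\in X,\ 0\le\lambda\le1).\tag{1}$$

We require at least one of the following:

(R1) $U$ and $Z$ are finite-dimensional;

(R2) $Y$ is closed and $g$ is continuous on $\operatorname{ri}X$.

The FEASIBLE SET is the convex set $F=\{x\in X\mid g(x)\in Y\}$.

Thus $K$ records the directions in which $g$ may bend. Affine constraints have $K=\{0\}$, and Hurwicz's have $K=Y$. Moore's have $Y=Y_1\times Y_2$ and $K=\{0\}\times Y_2$.

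**DEFINITION 2:** An OBJECTIVE is a map $f:X\to E_n$ with concave components, continuous on $\operatorname{ri}X$. (Continuity is automatic if $\dim U<\infty$.) A point $\bar x\in F$ is a SOLUTION if no $x\in F$ has $f(x)\geqq f(\bar x)$ and $f(x)\ne f(\bar x)$. The constraint has the SADDLE POINT PROPERTY if, for every objective and every solution $\bar x$, there are $v\in E_n^+\setminus\{0\}$ and $w\in Y^*$ such that

$$v\cdot f(x)+w\cdot g(x)\le v\cdot f(\bar x)+w\cdot g(\bar x)\le v\cdot f(\bar x)+w'\cdot g(\bar x)\qquad(x\in X,\ w'\in Y^*).$$

This is Moore's generalized non-degenerate saddle point. As $\bar x$ is feasible, the two inequalities are equivalent to

$$v\cdot f(x)+w\cdot g(x)\le v\cdot f(\bar x)\qquad(x\in X).\tag{2}$$

When $n=1$ we take $v=1$ and call $w$ a MULTIPLIER.

**DEFINITION 3:** An AUGMENTATION of $\langle g,X\rangle$ is a constraint of one of the forms

a.) $g(x)+Au$ on $X\times V$, where $A:V\to Z$ is bounded and linear, and $V$ is a Banach space (possibly $\{0\}$, and finite-dimensional if $Z$ is);

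b.) $g(x)-t^2k$ on $X\times E_1$, where $k\in K$.

An ENLARGEMENT is any constraint $\langle\tilde g,\tilde X\rangle$ with $\tilde g(\operatorname{ri}\tilde X)\supseteq g(\operatorname{ri}X)$. A condition on constraints is a HEREDITARY QUALIFICATION if it implies the saddle point property and passes to augmentations.

Every augmentation is an enlargement.

**DEFINITION 4:** With a constraint we associate

$$Q=\{t(y-g(x))\mid t\ge0,\ y\in Y,\ x\in X\},\qquad W=Q^*=\{w\in Y^*\mid w\cdot g\le0\text{ on }X\}.$$

The elements of $W$ are its DEGENERATE MULTIPLIERS.

**DEFINITION 5:** A functional $w\in Y^*$ is EXEMPT if it vanishes on $K$ and²

$$(Y\cap w^\perp)^*=Y^*+\mathbb Rw.\tag{3}$$

Exemption depends only on $Y$ and $K$, and $0$ is always exempt. Our qualification is the following.

**CQ\*:**

i.) There is $x^\circ\in\operatorname{ri}X$ with $g(x^\circ)\in Y$.

ii.) $Q$ contains a closed subspace of finite codimension in $Z$.

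iii.) For each $w\in Y^*$ that is not exempt, there is $x\in X$ with $w\cdot g(x)>0$.

Part (ii) is automatic if $\dim Z<\infty$. Part (iii) says that every degenerate multiplier is exempt, whereas Karlin's condition says that every degenerate multiplier is zero.

## II. THE PRINCIPAL THEOREMS

The first theorem shows that CQ\* is a hereditary qualification, and that for feasible constraints every other hereditary qualification implies it.

**THEOREM 1:**

If:

1.) $\langle g,X\rangle$ is a constraint in the sense of Definition 1,

2.) $F\neq\emptyset$;

then the following are equivalent:

A.) $\langle g,X\rangle$ satisfies CQ\*;

B.) every enlargement of $\langle g,X\rangle$, including itself, has the saddle point property;

C.) every augmentation of $\langle g,X\rangle$ has the saddle point property.

When they hold, $Q$ is polyhedral, and in (2) we may take any $v\in E_n^+\setminus\{0\}$ for which $\bar x$ maximizes $v\cdot f$ on $F$.³

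Three lemmas prepare the sufficiency of CQ\*. A fourth is needed for its necessity.

**LEMMA 1:** Let $Y_0$ be a convex cone with $K\subseteq Y_0\subseteq Y$, and let $x^\circ\in\operatorname{ri}X$ satisfy $g(x^\circ)\in Y_0$. Then:

i.) $Y_0-g(B)$ is convex for every convex $B\subseteq X$. If $B$ is also a neighborhood of $x^\circ$ relative to $X$, this set generates the same cone as $Y_0-g(X)$.

ii.) If $w\in W$ vanishes on $K$, then $w\cdot g=0$ on $X$.

PROOF: For $y,y'\in Y_0$, (1) gives

$$\lambda(y-g(x))+(1-\lambda)(y'-g(x'))\in Y_0-g(\lambda x+(1-\lambda)x').$$

This proves convexity. Taking $x'=x^\circ$, $y'=g(x^\circ)$ and $\lambda>0$ small proves the rest of (i).

In (ii), $w\cdot g$ is affine and non-positive on $X$. It is non-negative at the relative interior point $x^\circ$, so it vanishes identically. Q.E.D.

**LEMMA 2:** Under CQ\*, $W$ is finite-dimensional. Choose $w^\circ\in\operatorname{ri}W$ and put $Y^\circ=Y\cap(w^\circ)^\perp$. Then $K\subseteq Y^\circ$, $g(x^\circ)\in Y^\circ$, and the cone $\Lambda$ generated by $Y^\circ-g(X)$ is a closed subspace containing $g(X)$, with $\Lambda^*=\operatorname{span}W$.

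PROOF: Let $\Lambda_0\subseteq Q$ be a closed subspace of finite codimension. Every element of $W$ vanishes on $\Lambda_0$, so $W$ is finite-dimensional. Since $w^\circ$ is exempt, $K\subseteq Y^\circ$, and $w^\circ\cdot g=0$ by Lemma 1. Hence $g(x^\circ)\in Y^\circ$ and

$$\Lambda=Q\cap(w^\circ)^\perp\supseteq\Lambda_0 .$$

Let $c\in\Lambda^*$. Then $c\in(Y^\circ)^*$ and $c\cdot g\le0$. By (3), $c=w+tw^\circ$ with $w\in Y^*$. Since $w\cdot g=c\cdot g\le0$, we have $w\in W$. The reverse inclusion being clear, we obtain

$$\Lambda^*=W+\mathbb Rw^\circ=\operatorname{span}W,$$

where the last equality holds because $w^\circ\in\operatorname{ri}W$.

So $\Lambda/\Lambda_0$ is a convex cone in a finite-dimensional space whose closure is a subspace. A finite-dimensional convex set contains the relative interior of its closure, so $\Lambda/\Lambda_0$ is itself that subspace. Thus $\Lambda$ is a closed subspace. It contains $-g(X)$, and therefore $g(X)$. Q.E.D.

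**LEMMA 3:** Assume CQ\*. Let $B\subseteq\operatorname{ri}X$ be a closed ball about $x^\circ$ in the closed affine hull of $X$. Then:

i.) There is $\delta>0$ such that $Y^\circ-g(B)$ contains every $z\in\Lambda$ with $\|z\|\le\delta$.

ii.) If $\varphi:X\to E_1$ is concave, $\varphi\ge\beta$ on $B$, and $\alpha=\sup_F\varphi<\infty$, then there is $c\in(Y^\circ)^*$ with

$$\|c\|\le(\alpha-\beta)/\delta,\qquad \varphi+c\cdot g\le\alpha\ \text{ on }X.$$

PROOF: i.) By Lemmas 1 and 2, $Y^\circ-g(B)$ is convex, contains $0$, and is absorbing in $\Lambda$. Under (R1) this suffices. Under (R2) it is the projection on $\Lambda$ of the closed convex set

$$\{\langle x,z\rangle\in B\times\Lambda\mid g(x)+z\in Y^\circ\}.$$

The Robinson–Ursescu theorem [16], [20] then applies. It states that if a closed convex subset of a product of two Banach spaces has an absorbing projection on one factor, that projection is a neighborhood of $0$.

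ii.) Consider the convex set

$$H=\{\langle z,r\rangle\in\Lambda\times E_1\mid g(x)+z\in Y^\circ\text{ and }r\le\varphi(x)\text{ for some }x\in X\}.$$

It contains all $\langle z,r\rangle$ with $\|z\|\le\delta$ and $r\le\beta$, and no $\langle0,r\rangle$ with $r>\alpha$. Separating $\langle0,\alpha\rangle$ from its interior gives a non-zero $\langle c,\gamma\rangle\in\Lambda'\times E_1$ with

$$\gamma r-c\cdot z\le\gamma\alpha\quad\text{on }H.$$

Clearly $\gamma\ge0$, and $\gamma=0$ would force $c=0$. Normalize $\gamma=1$. Taking $r=\beta$ and $\|z\|\le\delta$ gives the bound on $\|c\|$. Taking $z=y-g(x)$ and $r=\varphi(x)$ gives

$$\varphi(x)+c\cdot g(x)-c\cdot y\le\alpha\qquad(x\in X,\ y\in Y^\circ).$$

Hence $c\ge0$ on $Y^\circ$ and $\varphi+c\cdot g\le\alpha$. Finally, extend $c$ to $Z$ with the same norm. Q.E.D.

The next lemma uses Mirkil's theorem [13]: a finite-dimensional closed convex cone, all of whose linear images are closed, is polyhedral.

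**LEMMA 4:** Let $Q\subseteq Z$ be a convex cone, and $W=Q^*$. Suppose that

$$(A^{-1}Q)^*=A'W\tag{4}$$

for every bounded linear map $A$ from a Hilbert space (finite-dimensional if $Z$ is) into $Z$. Then $Q$ is polyhedral.

PROOF: i.) Let $z\notin Q$, and put $At=tz$ for $t\in E_1$. Then $-1\in(A^{-1}Q)^*$, so some $w\in W$ has $w\cdot z=-1$. Therefore

$$Q=\{z\mid w\cdot z\ge0\text{ for all }w\in W\}.$$

Note also that every set $A'W$ in (4) is closed, being a dual cone.

ii.) Suppose that $W$ contains a linearly independent sequence $w_1,w_2,\dots$. For each $N$, finitely many vectors of $Z$ separate the elements of $\operatorname{span}\{w_1,\dots,w_N\}$. Enumerate all these vectors as $z_1,z_2,\dots$, scaled so that $\|z_i\|\le2^{-i}$. Define $A:\ell_2\to Z$ by $Au=\sum u_iz_i$. Then $A'w=(w\cdot z_i)_i$, the operator $A'$ is compact, and the unit vectors $c_j=A'w_j/\|A'w_j\|$ are linearly independent.

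The closed convex cone $C=A'W$ contains $c=\sum_j2^{-j}c_j$, and also each $c-2^{-j}c_j$. Let $P$ be the orthogonal projection of $\ell_2$ onto $c^\perp$. By (4), applied to the restriction of $A$ to $c^\perp$, the cone $PC$ is closed. It contains both $Pc_j$ and

$$-Pc_j=2^jP(c-2^{-j}c_j).$$

So it contains the closed span of the $Pc_j$, an infinite-dimensional Hilbert space. But $PC$ is covered by countably many compact sets, because $A'$ is compact. This contradicts Baire's theorem, so $W$ is finite-dimensional.

iii.) Every linear map from $\operatorname{span}W$ to a Euclidean space is the restriction of some $A'$. Hence all linear images of $W$ are closed. By Mirkil's theorem $W$ is finitely generated, and by (i) $Q$ is polyhedral. Q.E.D.

PROOF OF THEOREM 1:

*A implies B.* Let $\langle\tilde g,\tilde X\rangle$ be an enlargement. It takes the value $g(x^\circ)\in Y$ on $\operatorname{ri}\tilde X$. By Lemma 1, $Q$ is generated by $Y-g(\operatorname{ri}X)$, so $\tilde Q\supseteq Q$ and $\tilde W\subseteq W$. Thus the enlargement satisfies CQ\*, and it is enough to treat $\langle g,X\rangle$ itself.

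Let $\bar x$ be a solution for $f$. The convex set $f(F)-E_n^+$ misses $f(\bar x)+\operatorname{int}E_n^+$. By separation, $\bar x$ maximizes $\varphi=v\cdot f$ on $F$ for some $v\in E_n^+\setminus\{0\}$. Take any such $v$.

By continuity, $\varphi$ is bounded below on a small ball $B$ about $x^\circ$. Lemma 3 gives $c\in(Y^\circ)^*$ with $\varphi+c\cdot g\le\varphi(\bar x)$. As $w^\circ$ is exempt, $c=w+tw^\circ$ with $w\in Y^*$. Since $w^\circ\cdot g=0$, the pair $v,w$ satisfies (2).

*B implies C.* This is immediate.

*C implies A.* Only scalar objectives are needed.

**Step 1: $F$ meets $\operatorname{ri}X$.** Otherwise separation gives a continuous affine function $h$, positive on $\operatorname{ri}X$ and non-positive on $F$. Then $h\ge0$ on $X$ and $h=0$ on $F$. Any $\bar x\in F$ is a solution for the objective $\sqrt h$; let $w$ be a multiplier. Fix $x^1\in\operatorname{ri}X$ and apply (2) at $\bar x+t(x^1-\bar x)$. By (1) and $w\cdot g(\bar x)\ge0$,

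$$\sqrt{t\,h(x^1)}+t\,w\cdot g(x^1)\le0\qquad(0<t\le1).$$

This fails for small $t$. Hence we may fix $x^\circ\in F\cap\operatorname{ri}X$.

**Step 2: $Q$ is polyhedral.** Let $c\in(A^{-1}Q)^*$, and consider the augmentation $g(x)+Au$. If $\langle x,u\rangle$ is feasible, then $Au\in Q$, so $c\cdot u\ge0$. Therefore $\langle x^\circ,0\rangle$ is a solution for the objective $-c\cdot u$. A multiplier $w$ satisfies

$$-c\cdot u+w\cdot g(x)+w\cdot Au\le0\qquad\text{for all }x,u.$$

Thus $c=A'w$ and $w\in W$. This proves one inclusion in (4), and the other is trivial. By Lemma 4, $Q$ is polyhedral. In particular, part (ii) of CQ\* holds.

**Step 3: every $w\in W$ vanishes on $K$.** Otherwise $w\cdot k>0$ for some $k\in K$. At a feasible point of the augmentation $g(x)-t^2k$,

$$0\le w\cdot g(x)-t^2\,w\cdot k\le-t^2\,w\cdot k,$$

so $t=0$. Hence $\langle x^\circ,0\rangle$ is a solution for the objective $t$. A multiplier $w'$ would satisfy $t\le t^2\,w'\cdot k$ for all $t>0$, which is impossible.

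**Step 4: every $w\in W$ satisfies (3).** By Step 3 and Lemma 1, $g(X)\subseteq w^\perp$. Let $c\in(Y\cap w^\perp)^*$. Since $K\subseteq Y\cap w^\perp$, the function $c\cdot g$ is concave. Under either (R1) or (R2) it is continuous on $\operatorname{ri}X$. So it has a continuous affine majorant $\ell$ on $X$ with $\ell(x^\circ)=c\cdot g(x^\circ)$.

Consider the augmentation $g(x)+u$ on $X\times w^\perp$, with objective $-\ell(x)-c\cdot u$. At a feasible point $g(x)+u\in Y\cap w^\perp$, whence

$$-\ell(x)-c\cdot u\le-c\cdot(g(x)+u)\le0.$$

Equality holds at the feasible point $\langle x^\circ,-g(x^\circ)\rangle$, which is therefore a solution. Let $w'\in Y^*$ be a multiplier. By (2) with $x=x^\circ$, the functional $w'-c$ is bounded above on $w^\perp$. It is thus a multiple of $w$, and $c\in Y^*+\mathbb Rw$. The opposite inclusion in (3) is trivial. Q.E.D.

Slater's condition is certified by one value of $g$. In finite dimensions CQ\* also has a finite certificate, but one value is no longer enough.

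**THEOREM 2:**

If:

1.) $Z=E_p$, $p\ge1$,

2.) $\langle g,X\rangle$ satisfies CQ\*;

then there is a set $S\subseteq g(\operatorname{ri}X)$ of at most $p$ points such that every constraint $\langle\tilde g,\tilde X\rangle$ with $S\subseteq\tilde g(\operatorname{ri}\tilde X)$ satisfies CQ\*.

For each $p\ge3$, the number $p$ cannot be lowered in general, even if we ask only that these constraints have the saddle point property.

PROOF:

i.) Let $d=\dim\Lambda$. By Lemma 3, $Y^\circ-g(B)$ contains points $z_0,\dots,z_d$ which span $\Lambda$ and satisfy $\sum\lambda_iz_i=0$, with $\lambda_i>0$ and $\sum\lambda_i=1$. Write $z_i=y_i-g(x^i)$, and let $S=\{g(x^0),\dots,g(x^d)\}$.

Suppose that $\tilde g(\tilde x^i)=g(x^i)$ with $\tilde x^i\in\operatorname{ri}\tilde X$. The point $\sum\lambda_i\tilde x^i$ lies in $\operatorname{ri}\tilde X$. It is feasible, since its value lies in $\sum\lambda_iy_i+K$. Any $w\in\tilde W$ is non-negative at each $z_i$, and hence vanishes on $\Lambda\supseteq g(X)$. So $w\in W$, and $w$ is exempt. This settles the case $d<p$.

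If $d=p$ and $Y\ne\{0\}$, choose the points so that $z_0\in Y\setminus\{0\}$, and omit $g(x^0)$ from $S$. We still have $w\cdot z_0\ge0$ for $w\in\tilde W$. Moreover

$$\sum_{i\ge1}\lambda_ig(x^i)=\sum_{i\ge1}\lambda_iy_i+\lambda_0z_0\in Y,$$

so $\sum_{i\ge1}\lambda_i\tilde x^i/(1-\lambda_0)$ is feasible, and the same argument applies.

If $Y=\{0\}$, every functional is exempt, and $S=\{0\}$ will do.

ii.) For the lower bound take

$$Y=\{\langle s,u\rangle\in E_1\times E_{p-1}\mid s\ge\|u\|\},\qquad K=\{0\},\qquad g(u)=\langle0,u\rangle\ \text{ on }E_{p-1}.$$

The degenerate multipliers are the $\langle s,0\rangle$ with $s\ge0$. For $s>0$ both sides of (3) equal $E_p$. Hence CQ\* holds. Now let $S$ consist of at most $p-1$ values $\langle0,u^i\rangle$.

If the $u^i$ are linearly independent, choose $a\ne0$ with $a\cdot u^i=1$ for all $i$. Restrict $g$ to the half-space $a\cdot u\ge0$. The values in $S$ are taken at interior points, but the only feasible point is on the boundary. By Step 1 above, the saddle point property fails.

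Otherwise choose a unit vector $a$ orthogonal to all the $u^i$, and put $\tilde g(u)=\langle a\cdot u,u\rangle$ on $E_{p-1}$. This constraint takes the values in $S$, and its feasible set is the ray through $a$. For $0\neq b\perp a$, the origin is a solution for the objective $b\cdot u$. A multiplier $\langle s,c\rangle$ would satisfy $c=-b-sa$, so that $\|c\|>s$. It would not belong to $Y^*=Y$. Q.E.D.

## III. CONSTRAINT QUALIFICATIONS AND THE GEOMETRY OF DEGENERATE MULTIPLIERS

We first locate the usual interiority conditions. Robinson's condition is $Q=Z$, and the Attouch–Brezis condition is that $Q$ be a closed subspace.

Either one supplies part (i) of CQ\*. Indeed, for $x^1\in\operatorname{ri}X$ we have $g(x^1)\in Q$, say $g(x^1)=t(y-g(x))$. Then $(x^1+tx)/(1+t)$ is a feasible point of $\operatorname{ri}X$. Robinson's condition therefore implies CQ\*, with $W=\{0\}$.

Under the Attouch–Brezis condition, $Q$ contains $Y$ and $g(X)$. We may apply Theorem 1 with $Q$ in place of $Z$ and extend the multiplier. Theorem 1 also shows that this condition is not hereditary when $Q$ has infinite codimension.

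How much CQ\* gains over Robinson's condition depends on the supply of exempt functionals. We compute this in two cases.

**CASE 1: semidefinite blocks.** Let $Y$ be a product of cones of positive semidefinite matrices, blocks of order one being allowed. Then $w\in Y^*$ is exempt if and only if it vanishes on $K$ and each block $w_j$ is zero or positive definite.

If the blocks are of this kind, both sides of (3) consist of the $c$ which are semidefinite on the blocks where $w_j=0$. If some $w_j\ne0$ is singular, take non-zero vectors $a\in\ker w_j$ and $b\in\operatorname{range}w_j$. Let $c_j=ab^T+ba^T$, with the other blocks of $c$ zero. Then $c$ vanishes on $Y\cap w^\perp$. No matrix $M=c_j+tw_j$ is semidefinite, because $a^TMa=0$ while $Ma\ne0$. So (3) fails.

The partial polyhedral Slater condition forces every block of order greater than one in a degenerate multiplier to vanish. Theorem 1 shows that definite blocks may also be tolerated, and that no hereditary qualification tolerates any others.

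**CASE 2: the positive cone of $L^r[0,1]$, $1<r<\infty$.** Here only $0$ is exempt. Given $0\ne w\in Y^*$, choose disjoint sets $I_j\subseteq\{w>0\}$ of positive measure such that $w1_{I_j}$ has norm at most $4^{-j}$. The functional $c=-\sum2^jw1_{I_j}$ vanishes on $Y\cap w^\perp$, but no $c+tw$ is non-negative.

By Lemma 2, CQ\* reduces in this case to $Q=Z$. For this cone, Robinson's condition is itself the weakest hereditary qualification.

For the rest of the section all spaces are Euclidean. We turn to the following condition on a value $y\in Y$.

**CQ$_P(y)$:** $Y=P\cap C$, where $P$ is a polyhedral cone, $C$ is a convex cone, $y\in\operatorname{int}C$, and $-K\subseteq P+\mathbb Ry$.

Rockafellar's mixed condition is the case $P=Y$, $C=Z$. The condition of [11] concerns affine $g$ and $Y=Y_1\times Y_2$, with $Y_2$ polyhedral and $y_1\in\operatorname{ri}Y_1$. It is the case $P=(\operatorname{span}Y_1)\times Y_2$, with $C$ the product of $Y_1+Y_1^\perp$ and the whole second factor.

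**DEFINITION 6:** A constraint has BOUNDED MULTIPLIERS if there are a compact set $B\subseteq\operatorname{ri}X$ and a constant $\kappa$ such that every scalar objective $\varphi$ with a solution $\bar x$ has a multiplier satisfying

$$\|w\|\le\kappa\max_{x\in B}|\varphi(\bar x)-\varphi(x)|.$$

An exempt $w$ is BOUNDEDLY EXEMPT if there is a constant $\kappa_w$ such that every $c\in(Y\cap w^\perp)^*$ has the form $w'+tw$, with $w'\in Y^*$ and $\|w'\|\le\kappa_w\|c\|$.

**THEOREM 3:**

If all spaces are Euclidean, then:

i.) Every enlargement of a constraint with $F\ne\emptyset$ has bounded multipliers if and only if that constraint satisfies CQ\* and each $w\in W$ is boundedly exempt.

ii.) Let $Y$ be closed and $y\in Y$. Every constraint with $y\in g(\operatorname{ri}X)$ has bounded multipliers if and only if CQ$_P(y)$ holds.

PROOF:

i.) The stated condition passes to enlargements, since $\tilde W\subseteq W$. Under it, the proof of Theorem 1 yields a multiplier of norm at most $\kappa_{w^\circ}(\alpha-\beta)/\delta$, where $\beta=\min_B\varphi$. Here $B$, $\delta$ and $w^\circ$ do not depend on $\varphi$.

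Conversely, bounded multipliers for all enlargements give CQ\*, because the necessity proof used only scalar objectives. For $w\in W$ we then have $g(X)\subseteq w^\perp$, so the identity map on $w^\perp$ is an enlargement. If $c\in(Y\cap w^\perp)^*$, the origin is a solution for the objective $-c\cdot u$. Its multipliers lie in $Y^*\cap(c+\mathbb Rw)$. One of them has norm at most $\kappa\|c\|\max_B\|u\|$, so $w$ is boundedly exempt.

ii.) The constraints in question are the enlargements of the constant constraint $y$. For it,

$$Q=Y+\mathbb Ry,\qquad W=Y^*\cap y^\perp.$$

By (i), we must show that CQ$_P(y)$ holds exactly when every $w\in W$ is boundedly exempt.

*Assume CQ$_P(y)$.* There is $\varepsilon>0$ with $b\cdot y\ge\varepsilon\|b\|$ for all $b\in C^*$. We use the rule $(P_0\cap C)^*=P_0^*+C^*$, valid when the convex cone $P_0$ meets $\operatorname{int}C$ [17, Corollary 23.8.1].

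Write $w\in W$ as $a+b$ with $a\in P^*$ and $b\in C^*$. From $w\cdot y=0$ we get $b=0$. Hence $w\ge0$ on $P+\mathbb Ry\supseteq-K$, and $w$ vanishes on $K$.

Next, the same rule and Farkas' lemma give

$$(Y\cap w^\perp)^*=P^*+\mathbb Rw+C^*.$$

If $c=a+tw+b$ is such a decomposition, then $\varepsilon\|b\|\le c\cdot y$. The vector $c-b$ lies in the finitely generated cone $P^*+\mathbb Rw$, so it is a non-negative combination of linearly independent generators. The coefficients are bounded by a fixed multiple of $\|c-b\|$. We may therefore choose $a$ so that $w'=a+b\in Y^*$ has norm at most a fixed multiple of $\|c\|$.

*Assume that every $w\in W$ is boundedly exempt.* The constant constraint then satisfies CQ\*. By Theorem 1, $P=Q=W^*$ is polyhedral, and it contains $-K$.

Call $w\in Y^*$ *reduced* if it has least norm in $Y^*\cap(w-W)$. Minimizing the norm over this closed set shows that each element of $Y^*$ is a reduced element plus an element of $W$. We claim that, for some $\varepsilon>0$,

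$$w\cdot y\ge\varepsilon\|w\|\quad\text{for all reduced }w.\tag{5}$$

If not, there are reduced unit vectors $w_j$ converging to a unit vector $w\in Y^*\cap y^\perp=W$. Since $w_j-w\in(Y\cap w^\perp)^*$, bounded exemption gives

$$w_j-w=w_j'+t_jw,\qquad w_j'\in Y^*,\quad w_j'\to0.$$

It follows that $t_j\to0$. For large $j$, the vector $w_j'=w_j-(1+t_j)w$ lies in $Y^*\cap(w_j-W)$ and has norm less than one. This contradicts the fact that $w_j$ is reduced, and proves (5).

Let $C=\{z\mid w\cdot z\ge0\text{ for all reduced }w\}$. By (5), $y\in\operatorname{int}C$. As $Y$ is closed, $Y=Y^{**}=W^*\cap C=P\cap C$. Q.E.D.

It remains to see that the existence of multipliers can be guaranteed hereditarily when their boundedness cannot. The example below is in the spirit of the separations in [2] and [12]. Put $a(\tau)=\langle1,\cos\tau,\sin\tau\rangle$, and define

$$Y=\{\langle u,s\rangle\in E_3\times E_1\mid s+\tau\,a(\tau)\cdot u\ge0\text{ for all }\tau\in[0,2\pi]\}.$$

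Take $K=\{0\}$ and $g(u)=\langle u,0\rangle$ on $E_3$. Let $L$ be the self-dual circular cone generated by the $a(\tau)$, $0<\tau\le2\pi$. The feasible set is $L$.

The vectors $\langle\tau a(\tau),1\rangle$ form a compact set in a hyperplane missing the origin. The convex cone they generate is therefore closed, and equals $Y^*$. Hence $W$ is the ray through $w=\langle0,1\rangle$, and

$$Y^*+\mathbb Rw=L\times E_1=(L\times\{0\})^*=(Y\cap w^\perp)^*.$$

So CQ\* holds, and every enlargement has the saddle point property.

For $0<\tau<2\pi$, the origin is a solution for the objective $-a(\tau)\cdot u$, and any multiplier has the form $\langle a(\tau),s\rangle$. Since $a(\tau)$ spans an extreme ray of $L$, only the generators with parameters $\tau$ and $0$ can occur in representing this multiplier. Hence $s\ge1/\tau$, and the multipliers are not bounded.

By Theorem 3, no feasible value of $g$ satisfies CQ$_P$, however $Y$ is decomposed. The Robinson and Attouch–Brezis conditions fail as well, since $Q$ is the half-space $s\ge0$.

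## APPENDIX

Here the spaces are Euclidean, $Y=Y_1\times Y_2\subseteq E_q\times E_r$, $\operatorname{int}Y_2\ne\emptyset$, and $K=\{0\}\times Y_2$. Thus $g=\langle g^{(1)},g^{(2)}\rangle$ with $g^{(1)}(x)=Gx+b$. By [14, Lemma 6], Moore's qualification is equivalent to the existence of

$$\tilde x\in\operatorname{int}X\quad\text{with}\quad g(\tilde x)\in Y_1\times\operatorname{int}Y_2.\tag{6}$$

**1.) MOORE'S THEOREM 3.** Assume (6), and let $w=\langle w^1,w^2\rangle\in W$. Evaluating $w\cdot g$ at $\tilde x$ gives $w^2=0$. So $w$ vanishes on $K$, and $w^1\cdot g^{(1)}=0$ on $X$ by Lemma 1. If $\operatorname{rank}G=q$, this forces $w^1=0$. Moore's theorem is therefore an instance of Theorem 1 with $W=\{0\}$.

**2.) THE RANK HYPOTHESIS.** In [14] the hypothesis $\operatorname{rank}G=q$ is introduced as involving no loss of generality. In fact, (6) alone guarantees the saddle point property for all such constraints if and only if $Y_1$ is polyhedral.

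If $Y_1$ is polyhedral, each $\langle w^1,0\rangle\in Y^*$ satisfies (3) by Farkas' lemma, so (6) implies CQ\*.

Conversely, suppose that (6) always suffices, and fix $y_2\in\operatorname{int}Y_2$. Every augmentation of the constant constraint $\langle0,y_2\rangle$ on $E_1$ satisfies (6). By Theorem 1, the cone $Q=Y_1\times E_r$ of that constraint is polyhedral, and hence so is $Y_1$.

## FOOTNOTES

¹ The constant constraint $g=0$ has the saddle point property for every $Y$, with $w=0$. Its cone $Q$ is $Y$, so it violates CQ\* whenever $Y$ is not polyhedral. Domains without relative interior, which are treated by quasi-interior methods as in [7], lie outside our setting.

² For closed $Y$, equation (3) says that $Y^*+\mathbb Rw$ is weak\* closed. It should be compared with the notion of a nice cone [12], [15], in which $\mathbb Rw$ is replaced by the full annihilator of a face.

³ In particular, a solution which maximizes some strictly positive weighted sum of the objectives has a proper saddle point in Moore's sense.
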